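# How exact can a comparison of mean survival times of the uncured be? Exponential accuracy and a sharp threshold for randomized tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentized permutation tests for the difference in mean survival times of the uncured are exact for exchangeable samples. Under the weak null hypothesis, which only fixes this difference, their level is merely asymptotic. We determine how accurately that hypothesis can be tested. We assume independent censoring, a known bound $\tau$ on the event times and comparable sample sizes with minimum $n$, and we allow randomized tests. For each $\eta\in(0,1)$ we construct a test whose null rejection probability is within $e^{-\eta n/4}$ of the nominal level for all survival and censoring distributions. It is asymptotically equivalent to the Kaplan–Meier Wald test at nondegenerate distributions under which more than a fraction $\eta$ of each group is followed event-free up to $\tau$. No two-sided test with this equivalence can replace $1/4$ by a constant above $13$. For event times on a known grid of $K$ points with sufficient span, exactness and the same equivalence are compatible if $K/(\eta n)$ has a limit below one, and incompatible if the limit exceeds one. The constructions are theoretical and are not intended for small samples.

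## 1 Introduction

When some patients are cured, two treatments can differ in the chance of cure and in the survival of those who are not cured. Dobler and Musta [4] summarize the second aspect by the difference $m$ of the mean survival times of the uncured. Their inference uses studentized permutation, in the tradition of [19, 10, 2, 3]. The resulting test is exact if the samples are exchangeable, and asymptotically exact if only $m=0$ holds.

Exchangeability requires equal cure fractions and equal censoring, although the purpose of $m$ is to compare the uncured regardless of both. The distinction matters. In Setting 2 of [4, Part I], the uncured have the same distribution in both groups, but the cure and censoring rates differ. There the one-sided 5% permutation test rejects in 12–19% of the runs with up to 200 subjects per group. We therefore ask how close to exact a test of the weak null hypothesis can be, and what this costs in power.

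Earlier work gives partial answers. Edgeworth corrections and prepivoting reduce the level error by powers of $n$ under smoothness conditions [1, 12, 5]. The proposals for unequal censoring in [11, 7] concern equality of entire survival curves. For the mean of bounded *uncensored* data, finite-sample validity is compatible with efficiency [21]. Recent work based on betting and leave-one-out representations has sharpened this, and includes tests of exact size [24, 16, 26, 13]. These methods start from an unbiased estimating function, which the Kaplan–Meier estimator does not provide. For multinomial data, McCormack [17] reduces the existence of unbiased tests to an algebraic question, in the spirit of Linnik [15].

We show that the answer is governed by the expected number of subjects followed event-free up to a known bound $\tau$ on the event times. Let $n$ be the smaller of two comparable sample sizes. Suppose that efficiency is required at all nondegenerate distributions under which this happens with probability above $\eta$ in both groups. For randomized tests, we prove the following.

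- An efficient test can have level error at most $e^{-\eta n/4}$, uniformly over the whole weak null hypothesis. For $m=0$, it is also exact under exchangeability.
- For two-sided tests, the order $\eta n$ of the exponent is optimal. This follows from a non-asymptotic inequality that holds for every test.
- On a known time grid with $K$ points and sufficient span, an efficient test can have no level error at all when $K$ is below $\eta n$. This threshold is asymptotically sharp, including its constant.

To our knowledge, exponential level accuracy has not previously been obtained for efficient Kaplan–Meier comparisons under unknown censoring.

Several tools are borrowed. The leave-one-out form of statistics with mean zero goes back to Hoeffding [9] and underlies [26, 13]. We combine it with Stein's equation [22], and with unbiased estimation of polynomial approximations as in [14]. The lower bound uses Ramsey's theorem as in [18] and a Hadamard interpolation argument as in [20]. The main new step removes the censoring bias by means of a fixed fraction of the sample, without withholding that fraction from the test statistic.

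Section 2 introduces the model, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in Appendix A. Appendix B contains a lemma that does not depend on the survival setting.

## 2 Model and notation

Fix a known $\tau>0$. Group $i=1,2$ has i.i.d. survival times $T_{i1},\dots,T_{in_i}$ with law $F_i$ on $(0,\tau)\cup\{\infty\}$, and i.i.d. censoring times $C_{ij}$ with law $G_i$ on $[0,\tau]$. Longer follow-up is cut at $\tau$. All these variables are independent. We observe $Y_{ij}=\min(T_{ij},C_{ij})$ and $\Delta_{ij}=1\{T_{ij}\le C_{ij}\}$.

The cure fractions $p_i=F_i(\{\infty\})$ are smaller than one. Otherwise $P=(F_1,F_2,G_1,G_2)$ is unrestricted. A subject with $Y_{ij}=\tau$ is called a *plateau subject*, and we put
$$h_i=\mathbb P(Y_{i1}=\tau).$$
Let $n=\min(n_1,n_2)$. In asymptotic statements, $n\to\infty$ with $n_1/n_2$ bounded away from zero and infinity.

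### Mean survival of the uncured as a bilinear contrast

Let $MST_{u,i}=\mathbb E[T_{i1}\mid T_{i1}<\infty]$ and $m=MST_{u,1}-MST_{u,2}$. We test $m=m_0$ for a given $m_0\in(-\tau,\tau)$. Put $\kappa(s,t)=(s-t-m_0)/(2\tau)$ for finite $s,t$, and $\kappa=0$ otherwise. Then $|\kappa|\le1$ and
$$D=D(F_1,F_2):=\iint\kappa\,dF_1\,dF_2=\frac{(1-p_1)(1-p_2)}{2\tau}\,(m-m_0).\tag{1}$$

We regard Kaplan–Meier estimators as probability measures by placing their remaining mass at $\infty$. Plugging them into $m$ gives the estimator $\hat m$ of [4]. Let $\sigma_i^2$ be the asymptotic variance of the estimator of $MST_{u,i}$, and let $\mathsf R$ be $(z_{1-\alpha},\infty)$ or $\{t:|t|>z_{1-\alpha/2}\}$, where $\alpha\in(0,1)$. Our benchmark is the Wald test
$$\varphi_n^*=1\{Z_n\in\mathsf R\},\qquad Z_n=\frac{\hat m-m_0}{(\sigma_1^2/n_1+\sigma_2^2/n_2)^{1/2}},$$
with $\varphi_n^*=0$ if $\hat m$ is undefined. It inherits the asymptotic optimality of the Kaplan–Meier estimator [25]. Under the conditions of [4], the permutation test is asymptotically equivalent to it.

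### Level error and efficiency

A test $\varphi$ is a measurable function of the data with values in $[0,1]$, read as the probability of rejecting. Its *level error* is
$$\mathcal E(\varphi)=\sup_{P:\ m=m_0}|\mathbb E_P\varphi-\alpha|.$$
Conservative behaviour counts as error, and the supremum includes distributions with insufficient follow-up. We call $\varphi$ *exact* if $\mathcal E(\varphi)=0$.

For $\eta\in(0,1)$ and $\delta>0$, let $\mathcal P(\eta,\delta)$ consist of all $P$ with
$$h_i\ge\eta+\delta,\qquad p_i\le1-\delta,\qquad \operatorname{Var}(T_{i1}\mid T_{i1}<\infty)\ge\delta,\qquad i=1,2.$$
A sequence of tests is *$\eta$-efficient* if, for every $\delta>0$,
$$\sup_{P\in\mathcal P(\eta,\delta)}\mathbb E_P|\varphi_n-\varphi_n^*|\to0 .$$
On these classes, such tests are consistent and have the local power of the Wald test, and their randomization vanishes asymptotically.

## 3 Level error, asymptotics, and exactness

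### Arbitrary event times

**Theorem 1.** *For every $\eta\in(0,1)$ and either choice of $\mathsf R$, there is an $\eta$-efficient sequence of tests with*
$$\mathcal E(\varphi_n)\le e^{-\eta n/4}.$$
*If $m_0=0$ and the samples are exchangeable, then $\mathbb E_P\varphi_n=\alpha$. In the one-sided case, $\mathbb E_P\varphi_n\le\alpha+e^{-\eta n/4}$ whenever $m\le m_0$, and $\mathbb E_P\varphi_n\ge\alpha-e^{-\eta n/4}$ whenever $m\ge m_0$.*

Conversely, power at a single nearby alternative already forces a level error of this type.

**Theorem 2.** *Let $P$ satisfy $0<m-m_0\le p_2(\tau-MST_{u,2})/30$. For all sample sizes and every test $\varphi$,*
$$\mathcal E(\varphi)\ \ge\ |\mathbb E_P\varphi-\alpha|^3\,e^{-13\,n_2h_2}.$$
*The same holds with the groups interchanged and $m_0-m$ in place of $m-m_0$.*

**Corollary 1.** *In the two-sided case, every $\eta$-efficient sequence satisfies*
$$\limsup\frac{-\log\mathcal E(\varphi_n)}{\eta n}\le13,$$
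*while this ratio is at least $1/4$ for the tests of Theorem 1.*

### Event times on a grid

Now suppose that the finite event times belong to a known set $t_1<\dots<t_K$ in $(0,\tau)$, which may depend on $n$. Censoring remains arbitrary. Level error and efficiency refer to this submodel.

**Theorem 3.** *If $\limsup K/(\eta n)<1$, there is an $\eta$-efficient sequence of exact tests, for either choice of $\mathsf R$. The one-sided tests are unbiased for $m\le m_0$ against $m>m_0$.*

The obstruction on finer grids is combinatorial. An exact test needs as many subjects at risk as there are grid points left. Let $R_i(t)=\#\{j:Y_{ij}\ge t\}$.

**Theorem 4.** *Let $|m_0|<t_K-t_1$. For every exact test and every $P$ in the grid model,*
$$|\mathbb E_P\varphi-\alpha|\le\min_{i,j}\ \mathbb P\{R_i(t_j)\ge K-j+1\}.$$
*In particular, the power is identically $\alpha$ if $n<K$.*

**Corollary 2.** *Let $\liminf(t_K-t_1)>|m_0|$. Exact $\eta$-efficient tests exist if $\limsup K/(\eta n)<1$. They do not exist if $\liminf K/(\eta n)>1$. In the latter case there are $\delta>0$ and alternatives in $\mathcal P(\eta,\delta)$ with $m-m_0\ge\delta$ against which the power of all exact tests tends to $\alpha$.*

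**Remark 1.** Inverting the tests of Theorem 1 gives randomized confidence sets for $m$ whose coverage is within $e^{-\eta n/4}$ of $1-\alpha$ for every $P$. These sets need not be intervals.

**Remark 2.** The level guarantees in Theorems 1 and 3 use only $|\kappa|\le1$, together with antisymmetry of $\kappa$ for the claim about exchangeability. The proof also gives equivalence to the Wald test for $D$ when $h_i\ge\eta+\delta$ and the asymptotic variance is bounded away from zero. This covers differences of cure fractions and of restricted mean survival times, and the Mann–Whitney effect truncated at $\tau$. For the last two no cure fraction is needed, since times $T\ge\tau$ can be recoded as $\infty$.

### Idea of the construction

Split the data into small batches, and let $D_b$ estimate $D$ from batch $b$. Consider $\sum_bD_b\,q_b$, where $q_b$ is computed from the other batches. If the $D_b$ were unbiased, this sum would have mean zero under the null hypothesis. Stein's equation provides weights $q_b$ for which the sum is close to a smoothed Wald test minus $\alpha$.

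The $D_b$ are biased, because a batch can run out of subjects at risk. A reserve of order $n$ subjects would make the bias exponentially small, but setting it aside would lose efficiency. We therefore choose $q_b$ as a polynomial of low degree. Its expectation then has a second unbiased estimator that uses only $o(n)$ subjects and leaves room for the reserve. This second estimator can be very large. However, it enters only through a correction term that is uniformly small after averaging over permutations within the samples.

## 4 Discussion

With a known bound on the event times and a positive fraction of plateau subjects, the weak null hypothesis can be tested with exponential accuracy at no first-order cost in power. The same quantity, $\eta n$, determines both the attainable accuracy and the finest time grid on which exact efficient inference is possible.

The results describe what is attainable and do not yet give a method for clinical use. Our tests are randomized. They are close to the constant $\alpha$ when few plateau subjects are observed, and equal to it below a sample size that our estimates make very large. One term is an average over all within-sample permutations. A practical version, the best constant in Corollary 1, and an extension to the logistic–Cox model of [4, Part II] remain open.

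## Appendix A: Proofs

Constants $C$ may change from line to line. They never depend on $n$, on the data or on the particular $P$.

For one group, write $S(t)=\mathbb P(T>t)$ and $H(t)=\mathbb P(Y\ge t)$, and let $\Lambda$ be the cumulative hazard on $(0,\tau)$. For bounded $f$, put $\bar f(t)=\mathbb E[f(T)\mid T>t]$ and
$$I_f=\int(f-\bar f)(t)\frac{S(t-)}{H(t)}\big[d1\{Y\le t,\Delta=1\}-1\{Y\ge t\}\,d\Lambda(t)\big].$$
If $h\ge\eta$, then $S,H\ge\eta$ and $\Lambda\le1/\eta$, so $I_f$ is centred and bounded by $C\|f\|_\infty$. Its variance is $\int(f-\bar f)^2S_-^2H^{-1}(1-\Delta\Lambda)\,d\Lambda$. Without censoring before $\tau$, we have $H=S_-$ and $I_f=f(T)-\mathbb Ef(T)$. Since $H\le S_-$ in general,
$$\operatorname{Var}I_f\ge\operatorname{Var}f(T).\tag{2}$$
Let $\kappa_1=\int\kappa(\cdot,t)\,dF_2(t)$ and $\kappa_2=\int\kappa(s,\cdot)\,dF_1(s)$. Write $I_i$ for $I_{\kappa_i}$ in group $i$.

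**Lemma 1.** *Let $\hat F_i$ be Kaplan–Meier estimators from $\ell_i$ subjects, and let $h_1,h_2>0$. There is a random variable $\check D\in[-1,1]$ with mean $D$ that equals $D(\hat F_1,\hat F_2)$ whenever both samples contain a plateau subject. If $h_1,h_2\ge\eta$, then*
$$\check D=D+\bar I_1+\bar I_2+\rho,\qquad\mathbb E\rho=0,\qquad\mathbb E\rho^2\le C/\min(\ell_1,\ell_2)^2,$$
*where $\bar I_i$ is the sample mean of $I_i$ and $C$ depends only on $\eta$.*

*Proof.* Consider one group, with event counting process $N$, at-risk process $R$ and largest observation $\zeta$. The process $M=N-\int R\,d\Lambda$ is a martingale with $d\langle M\rangle=R(1-\Delta\Lambda)\,d\Lambda$ [6].

Let $\check F$ agree with $\hat F$ on $(0,\zeta]$ and spread the remaining mass according to $F(\cdot\mid T>\zeta)$. Then $\check F=\hat F$ if $\zeta=\tau$. Since $d\bar f=(\bar f-f)\,d\Lambda$, the product rule applied to $\int_0^tf\,d\hat F+\hat S(t)\bar f(t)$ gives
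$$\int f\,d(\check F-F)=\int_0^\zeta(f-\bar f)\,\frac{\hat S_-}{R}\,dM .$$
Hence $\check F$ is unbiased, and $\check D=D(\check F_1,\check F_2)$ proves the first claim.

Now let $h\ge\eta$. From $\mathbb E[1/R;R>0]\le2/(\ell\eta)$ we obtain
$$\mathbb E\Big\{\int f\,d(\check F-F)\Big\}^2\le\frac C\ell\int f^2\,dF.\tag{3}$$
The difference between $\int f\,d(\check F-F)$ and the sample mean of $I_f$ has second moment at most $4\|f\|_\infty^2\int\mathbb E[J;R>0]\,d\Lambda$, where
$$J=\Big(\frac{\hat S_-}R-\frac{S_-}{\ell H}\Big)^2R\le\frac{2(\hat S_--S_-)^2}{R}+\frac{2(R-\ell H)^2}{R\,\ell^2H^2}.$$
On $\{R\ge\ell\eta/2\}$, the expectation of $J$ is $O(\ell^{-2})$. This follows from the binomial variance and from (3) with $f=1_{[t,\infty]}$. The event $\{0<R<\ell\eta/2\}$ has probability at most $e^{-\ell\eta/8}$, and on it $J\le4$.

This handles the two linear terms in $\check D-D$. For the cross term $\iint\kappa\,d(\check F_1-F_1)\,d(\check F_2-F_2)$, apply (3) conditionally on group 2, and then within group 2. Its second moment is at most $C/(\ell_1\ell_2)$. ∎

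Take an ordered list of disjoint blocks of subjects from one group. At each time, use the empirical hazard of the first block that still has someone at risk, and zero if there is none. We call the resulting product-limit estimator the *relay estimator*.

**Lemma 2.** *The relay estimator has the same expectation as the Kaplan–Meier estimator from the union of its blocks.*

*Proof.* Condition on the unordered observations in the union, so that the block labels are assigned uniformly at random. Let $\mathcal R_j$ be the risk set at the $j$th distinct event time, with $d_j$ events at that time.

The labels outside $\mathcal R_j$ determine all earlier relay hazards. They also determine the block in use and its number at risk. Given these labels, the members of that block form a uniformly random subset of $\mathcal R_j$ of known size. So the $j$th relay hazard has conditional mean $d_j/|\mathcal R_j|$. Successive conditioning in the product proves the claim. ∎

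*Proof of Theorem 1.* Fix $\theta\in(0,1)$ with $\theta^2>3/4$, and put
$$B=\lfloor n^{0.9}\rfloor,\quad k=\lceil n^{0.8}\rceil,\quad d=\lceil n^{0.7}\rceil,\quad r=\lfloor\theta n/2\rfloor,\quad\ell_i=\lfloor(n_i-2k)/B\rfloor .$$
For $\varepsilon\in(0,1)$, choose a smooth $u:\mathbb R\to[0,1]$ with standard normal mean $\alpha$ that equals $1_{\mathsf R}$ outside the $\varepsilon$-neighbourhood of $\partial\mathsf R$. In the one-sided case, take $u$ nondecreasing. Let $q$, $\Psi$ and $\chi$ be as in Lemma 3 of Appendix B.

*Step 1: the main statistic.* From each group, take disjoint blocks: a *gate* of $k$ subjects, a *reserve* of $k$ subjects, and $B$ *batches* of $\ell_i$ subjects. Define the following.

- $\Gamma$ indicates that both gates contain at least $\eta k$ plateau subjects.
- $D_b$ is (1) evaluated at the Kaplan–Meier estimators from the $b$th batches.
- $\tilde D_b$ is (1) evaluated at the relay estimators from (batch $b$, reserve).
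- $X_b$ indicates that one of the two $b$th batches has no plateau subject.

Thus $\tilde D_b=D_b$ if $X_b=0$. Put $\xi_b=(D_b,D_b^2,X_b)$ and $(W,V,X)=\sum_b\xi_b$, and let
$$\psi^0=\Gamma\sum_{b=1}^B\tilde D_b\;q\big((W,V,X)-\xi_b\big).$$
With $\gamma=\mathbb E\,q(\xi_1+\dots+\xi_{B-1})\in[-1,1]$, independence gives
$$\mathbb E\psi^0=B\gamma\,\mathbb E\Gamma\;\mathbb E\tilde D_1.\tag{4}$$

*Step 2: the correction.* Divide the same data in a second way. From group $i$, take $3d+1$ batches, a gate and a reserve, all of the previous sizes. Take also a *large gate* of $r$ subjects and a *large reserve* of $r+\ell_{3-i}$ subjects. These disjoint blocks need $\theta n+O(n^{0.8})$ subjects, so they fit for large $n$.

Evaluate $\Psi$ on the first $3d$ batches. Compute $\Gamma$ from the gates, and $\tilde D$ from (last batch, reserve). Let $D^*$ be (1) evaluated at the relay estimators from (last batch, reserve, large reserve). Let $\Gamma^*$ indicate that both large gates contain at least $\theta\eta r$ plateau subjects. Define $\psi^1$ as the average of
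$$\Theta=B\,\Psi\,\Gamma\,(\Gamma^*D^*-\tilde D)$$
over all permutations within the two samples. By Lemma 3(b), $\mathbb E\Psi=\gamma$. Together with (4), this gives
$$\mathbb E(\psi^0+\psi^1)=B\gamma\,\mathbb E\Gamma\;\mathbb E[\Gamma^*D^*].\tag{5}$$

We claim that $\psi^1\to0$ uniformly over all data sets. If both reserves contain a plateau subject, the large reserves are never used and $D^*=\tilde D$. So $\Theta\ne0$ requires $\Gamma=1$, and in addition either $\Gamma^*=0$ or a reserve without plateau subjects.

Fix the data, and let $\hat h_i$ be the observed fractions of plateau subjects. Under a random permutation, each block is a sample without replacement. For a block of size $j$, each one-sided deviation of its fraction from $\hat h_i$ by $y$ has probability at most $e^{-2jy^2}$ [8]. Take $y=(1-\theta)\eta/2$.

- If $\min_i\hat h_i\le\eta-y$, then $\Gamma=1$ has permutation probability at most $e^{-2ky^2}$.
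- Otherwise, the event that $\Gamma^*=0$ or that a reserve has no plateau subject has permutation probability at most $4e^{-2ky^2}$, for large $n$.

Hence $|\psi^1|\le8B\,C^de^{-2ky^2}$, which tends to zero because $d=o(k)$.

Now put
$$\varphi_n=\alpha+(1-\varepsilon)(\psi^0+\psi^1).$$
By Lemma 3(a) and the claim, there is $n_0(\varepsilon)$ such that, for $n\ge n_0(\varepsilon)$ and all data,
$$\Big|\psi^0+\psi^1-\Gamma\,\chi(V/n^{0.7})\{1-\chi(X/n^{0.3})\}\{u(W/\sqrt V)-\alpha\}\Big|\le\varepsilon\min(\alpha,1-\alpha).\tag{6}$$
Consequently $0\le\varphi_n\le1$. Let $\varepsilon=\varepsilon_n\to0$ so slowly that $n\ge n_0(\varepsilon_n)$ for all large $n$. For the finitely many $n$ at which this or a deterministic bound below fails, take $\varphi_n=\alpha$.

*Step 3: the level.* If some $h_i=0$, then $\Gamma=0$ almost surely and (5) vanishes. Assume therefore that $h_1,h_2>0$.

By Lemma 2, $\mathbb ED^*$ is the expectation of the Kaplan–Meier version of (1) with $\ell_1+\ell_2+k+r$ subjects in each group. For exchangeable samples and $m_0=0$, it is zero because $\kappa$ is antisymmetric. Then (5) gives $\mathbb E\varphi_n=\alpha$.

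In general, Lemma 1 gives $|\mathbb ED^*-D|\le2\sum_i(1-h_i)^r$. Markov's inequality, applied to $2$ raised to the number of plateau subjects in a large gate, gives $\mathbb E\Gamma^*\le2^{-\theta\eta r}(1+h_i)^r$ for each $i$. Since $\Gamma^*$ and $D^*$ are independent,
$$\big|\mathbb E[\Gamma^*D^*]-D\,\mathbb E\Gamma^*\big|\le4\cdot2^{-\theta\eta r}.$$
Put $c_P=(1-\varepsilon)B\gamma\,\mathbb E\Gamma\,\mathbb E\Gamma^*$. As $\theta^2(\log2)/2>1/4$, we obtain for large $n$ and all $P$
$$|\mathbb E\varphi_n-\alpha-c_PD|\le4B\,2^{-\theta\eta r}\le e^{-\eta n/4}.$$
In the one-sided case $q\ge0$, so $c_P\ge0$. By (1), all assertions about the level follow.

*Step 4: efficiency.* Take any sequence of distributions in $\mathcal P(\eta,\delta)$. Put $s_n^2=\sum_i\operatorname{Var}(I_i)/n_i$. By (2), $\operatorname{Var}I_i\ge\delta^4/(4\tau^2)$, so $s_n^2\asymp1/n$. Likewise $\sigma_i^2\asymp1$.

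With probability tending to one, $\Gamma=1$ and $X=0$. On this event, the $D_b$ equal their i.i.d. versions $\check D_b$ from Lemma 1. Let $\hat D$ be the Kaplan–Meier estimator of $D$ from the full samples. We have
$$W/B=\hat D+o_P(s_n),\qquad\hat D=D+O_P(s_n),\qquad\sum_b(D_b-D)^2=B^2s_n^2\{1+o_P(1)\}.\tag{7}$$
For the first two relations, use Lemma 1, the convergence $B\ell_i/n_i\to1$, and the fact that the average of the $B$ remainders has variance $O(B^{-1}n^{-0.2})=o(1/n)$. For the third, the linear parts have variance $Bs_n^2\{1+o(1)\}$ and bounded standardized fourth moments. Chebyshev's inequality applies to their squares, and the remainders are negligible in $L^2$.

By (7),
$$V\ge\sum_b(D_b-D)^2-(W-BD)^2/B=B^2s_n^2\{1+o_P(1)\},$$
which is of order $n^{0.8}$. Hence (6) yields $\varphi_n=u(W/\sqrt V)+o_P(1)$. By passing to subsequences, it suffices to treat two cases.

Suppose that $D/s_n$ converges. Then (7) gives $V=B^2s_n^2\{1+o_P(1)\}$ and $W/\sqrt V=\hat D/s_n+o_P(1)$. By Lemma 1 and Lindeberg's theorem, this has a normal limit with variance one. Moreover, $\sigma_i^2=\operatorname{Var}I_{f_i}$ for
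$$f_i(t)=(t-MST_{u,i})1\{t<\infty\}/(1-p_i).$$
With $c=(1-p_1)(1-p_2)/(2\tau)$, both $\kappa_1-cf_1$ and $\kappa_2+cf_2$ tend to zero uniformly, because $m\to m_0$. By (1) and consistency of the estimated cure fractions, $Z_n=\hat D/s_n+o_P(1)$.

Suppose instead that $D/s_n\to\pm\infty$. Then $W=BD\{1+o_P(1)\}$ and $V=O_P(B^2s_n^2+BD^2)$. So $W/\sqrt V$ and $Z_n$ both tend to $\pm\infty$ in probability.

In either case $\mathbb E|\varphi_n-\varphi_n^*|\to0$, since $\varepsilon_n\to0$. ∎

*Proof of Theorem 2.* Write $h=h_2$ and $\psi=\varphi-\alpha$, and let $P_i$ be the law of $(Y_{i1},\Delta_{i1})$. For a complex measure $\nu$ on the observation space, put
$$Q(\nu)=\int\psi\,dP_1^{\otimes n_1}\,d\nu^{\otimes n_2}.$$
Then $|Q(\nu)|\le\|\nu\|^{n_2}$ in the total variation norm. We may assume that $\psi$ is symmetric in the second sample.

*Step 1: nearby null distributions.* Moving the fraction
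$$a(s)=\frac{(1-p_2)(m-m_0)}{p_2\{s-MST_{u,2}-(m-m_0)\}}$$
of the cure mass of $F_2$ to time $s$ raises $MST_{u,2}$ by $m-m_0$. It thus produces a null distribution. The assumption gives $0<a(\tau)<1/30$.

Let $L=(\tau',\tau)$, and move the mass that $F_2$ and $G_2$ have in $L$ to $\tau'$. This leaves $p_2$ and $h$ unchanged, and its effect on $m$ and $\mathbb E_P\varphi$ vanishes as $\tau'\uparrow\tau$. It therefore suffices to treat the case where $F_2(L)=G_2(L)=0$ and $0<a<1/30$ on $L$. Then $P_2=A+h\delta_{(\tau,0)}$, where $A$ has mass $1-h$ and is carried by $\{Y\le\tau'\}$.

*Step 2: a signed perturbation that the test cannot detect.* For $1\le j\le n_2$, let $k_j(c_1,\dots,c_j)$ be the expectation of $\psi$ when $j$ observations of group 2 are fixed at $(c_1,0),\dots,(c_j,0)$. These functions are symmetric and bounded by one.

Ramsey's theorem states that any finite colouring of the $j$-subsets of an infinite set is constant on the $j$-subsets of some infinite subset. Apply it successively for $j=1,\dots,n_2$. For any integer $M$, we obtain $2M$ points of $L$ on which each $k_j$, evaluated at distinct arguments, varies by at most $1/M$.

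Let $\mu_-$ and $\mu_+$ be the uniform laws of a censored observation on the $M$ smallest and the $M$ largest of these points. Put $\nu=P_2+h(\mu_--\mu_+)$. Then
$$Q(\nu)-Q(P_2)=\sum_{j=1}^{n_2}\binom{n_2}jh^j\int k_j\,d(\mu_--\mu_+)^{\otimes j}.$$
Constants integrate to zero, and tuples with a tie have total variation at most $2^jj^2/M$. So, for fixed sample sizes,
$$Q(\nu)\to\mathbb E_P\varphi-\alpha\qquad\text{as }M\to\infty.\tag{8}$$

*Step 3: extrapolation.* Choose $s$ strictly between the two sets of $M$ points, and put $a=a(s)$ and $b=1/(1-a)$. Combine the null survival law of Step 1 with three censoring laws. They arise from $G_2$ by spreading its atom at $\tau$ over the lower points, spreading it over the upper points, or leaving it in place. The observed laws are
$$P_-=A+h\mu_-,\qquad P_+=A+h\{a\delta_{(s,1)}+(1-a)\mu_+\},$$
$$P_\tau=A+h\{a\delta_{(s,1)}+(1-a)\delta_{(\tau,0)}\}.$$
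They satisfy $\nu=P_-+b(P_\tau-P_+)$. For complex $x$, let
$$\nu_x=(1-x)P_++x\,\frac{P_-+bP_\tau}{1+b}.$$
Then $\nu_{1+b}=\nu$. For $x\in[0,1]$, the law $\nu_x$ arises from a mixture of the three censoring laws, so $|Q(\nu_x)|\le\mathcal E(\varphi)$. For all complex $x$, the common part $A$ gives
$$|Q(\nu_x)|\le\{1-h+h(|x|+|1-x|)\}^{n_2}\le\exp\{n_2h(|x|+|1-x|-1)\}.$$

Substitute $x=(2+z+z^{-1})/4$. The unit circle maps onto $[0,1]$, and $|x|+|1-x|=\cosh\omega$ on $|z|=e^\omega$. The point $1+b$ lies on the image of the circle with $\cosh\omega_0=1+2b$. Hadamard's three-circles theorem with radii $1$, $e^{\omega_0}$ and $e^{3\omega_0/2}$ gives
$$|Q(\nu)|^3\le\mathcal E(\varphi)\exp\big[2n_2h\{\cosh(3\omega_0/2)-1\}\big].$$
Finally, $\cosh(3\omega_0/2)=(1+4b)\sqrt{1+b}<7.5$ because $b<30/29$. Now use (8). ∎

*Proof of Corollary 1.* Fix $\eta'\in(\eta,1)$ and a null distribution with $h_1=h_2=\eta'$ and nondegenerate survival times of the uncured. Perturb the latter so that $m=m_0+n^{-1/2}$ if $n_2\le n_1$, and $m=m_0-n^{-1/2}$ otherwise.

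For some $c>0$, the power of $\varphi_n^*$, and hence of $\varphi_n$, eventually exceeds $\alpha+c$. Theorem 2 gives $\mathcal E(\varphi_n)\ge c^3e^{-13\eta'n}$. Let $\eta'\downarrow\eta$. The second assertion is Theorem 1. ∎

*Proof of Theorem 3.* Use the construction of Theorem 1, with $\theta^2>\limsup K/(\eta n)$. Replace the large gate and the large reserve by a single list of $2r$ subjects per group.

Go through this list once. Select the first subject with $Y\ge t_1$, then the next subject with $Y\ge t_2$, and so on. Let $\Gamma^*$ indicate that $K$ subjects are selected in both groups. Let $E_j$ indicate that the $j$th selected subject has an event at $t_j$.

The value of $\Gamma^*$ depends only on the waiting times between selections. Given $\Gamma^*=1$, the selected observations are therefore independent, with the laws of $(Y,\Delta)$ given $Y\ge t_j$. So the $E_j$ are independent Bernoulli variables with means $\lambda_j=\mathbb P(T=t_j\mid T\ge t_j)$.

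On $\{\Gamma^*=1\}$, define $D^*$ as follows. Use the relay hazard from (last batch, reserve) while these blocks have someone at risk, and use $E_j$ at the remaining grid points. Each hazard estimate has mean $\lambda_j$ given $\Gamma^*=1$, the earlier estimates and the current risk sets. Hence both product-limit estimators are conditionally unbiased and independent, and
$$\mathbb E[\Gamma^*D^*]=D\,\mathbb E\Gamma^* .$$
By (5), $\mathbb E\varphi_n=\alpha+c_PD$, with $c_P\ge0$ in the one-sided case.

The selection succeeds whenever the list contains $K$ plateau subjects, and $K\le\theta\eta\cdot2r$ for large $n$. So the bound on $\psi^1$ in Step 2 is unchanged. Therefore (6) and Step 4 apply as before. ∎

*Proof of Theorem 4.* By symmetry, take $i=2$. Let $\lambda\in[0,1]^K$ be the hazard vector of $F_2$. Divide the observations of group 2 into $2K+1$ cells: events at each $t_l$, and censorings in $[0,t_1),[t_1,t_2),\dots,[t_K,\tau]$.

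Fix $F_1$, $G_1$ and the conditional censoring law within each cell. Then $\mathbb E(\varphi-\alpha)$ is a homogeneous polynomial $Q$ of degree $n_2$ in the cell masses. Use as linear coordinates the total mass $H_0$, the masses $H_l$ of $\{Y\ge t_l\}$, and the event masses $e_l$. In the model, $e_l=\lambda_lH_l$. Let $\tilde Q(H,\lambda)$ be $Q$ after this substitution.

If $\lambda\in(0,1)^K$ satisfies $D=0$, then exactness and homogeneity show that $\tilde Q(\cdot,\lambda)$ vanishes on an open cone. It thus vanishes identically.

Since $|m_0|<t_K-t_1$, there is a null pair $(F_1^\circ,F_2^\circ)$ with full support such that $MST_{u,2}$ is not a grid point. The function $D$ is affine in each $\lambda_l$. At this pair, its slope is a positive multiple of
$$MST_{u,2}-t_l-\mathbb E\big[(MST_{u,2}-T_{21})1\{T_{21}<\infty\}\mid T_{21}>t_l\big].$$
Choose $p_2$ close to one, so that all $K$ slopes are nonzero. Then every $(F_1,\lambda)$ near the chosen pair can be moved into the null hypothesis by changing any single $\lambda_l$.

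Take $F_1$ near $F_1^\circ$. On $\{H_l=0\}$, the polynomial $\tilde Q$ does not depend on $\lambda_l$. It therefore vanishes there for an open set of $\lambda$, and hence for all $\lambda$. By continuity, $Q$ vanishes on the subspace $\{H_l=e_l=0\}$. Thus every monomial of $Q$ contains $H_l$ or $e_l$, for each $l=1,\dots,K$.

For $l\ge j$, these coordinates are linear forms in the masses of the cells contained in $\{Y\ge t_j\}$. So every monomial in the cell masses has degree at least $K-j+1$ in those cells. The terms of lower degree sum to
$$\mathbb E\big[(\varphi-\alpha)1\{R_2(t_j)\le K-j\}\big],$$
which is therefore zero. This expression is a polynomial in $F_1$, so it vanishes for every $F_1$. The theorem follows from $|\varphi-\alpha|\le1$. ∎

*Proof of Corollary 2.* Existence is Theorem 3. For the converse, choose $g$ with $\eta<g<\min(1,\liminf K/n)$, and choose $p\in(\eta/g,1)$. In both groups, let the cure fraction be $p$, and let $C=\tau$ with probability $g$ and $C=0$ otherwise.

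Give the uncured laws on $\{t_1,t_K\}$, with weights bounded away from zero, such that $m-m_0$ is bounded below by a positive constant. These distributions lie in some $\mathcal P(\eta,\delta)$, and the Wald test is consistent against them. In the smaller group, $R_i(t_1)$ is binomial with parameters $n$ and $g$, so $\mathbb P\{R_i(t_1)\ge K\}\to0$. Apply Theorem 4 with $j=1$. ∎

## Appendix B: A polynomial form of Stein's identity

Let $B=\lfloor n^{0.9}\rfloor$ and $d=\lceil n^{0.7}\rceil$. Fix a smooth nondecreasing function $\chi$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. Products containing a vanishing factor $\chi$ are read as zero.

**Lemma 3.** *Let $u:\mathbb R\to[0,1]$ be smooth, constant near each of $\pm\infty$, and of standard normal mean $\alpha$. For large $n$, there is a polynomial $q$ with $|q|\le1$ on $[-(B-1),B-1]^3$, nonnegative there if $u$ is nondecreasing, with the following properties.*

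*(a) Let $D_b,\tilde D_b\in[-1,1]$ and $X_b\in\{0,1\}$, $b=1,\dots,B$, satisfy $\tilde D_b=D_b$ whenever $X_b=0$. Put $(W,V,X)=\sum_b(D_b,D_b^2,X_b)$. Uniformly over all such numbers,*
$$\sum_b\tilde D_b\,q(W-D_b,V-D_b^2,X-X_b)=\chi(V/n^{0.7})\{1-\chi(X/n^{0.3})\}\{u(W/\sqrt V)-\alpha\}+O(n^{-0.05}).$$

*(b) There is a function $\Psi$ with $|\Psi|\le C^d$ such that, for all i.i.d. random vectors $\xi_b$ in $[-1,1]^3$,*
$$\mathbb E\,q(\xi_1+\dots+\xi_{B-1})=\mathbb E\,\Psi(\xi_1,\dots,\xi_{3d}).$$

*Proof.* The function
$$f_0(t)=e^{t^2/2}\int_t^\infty\{u(s)-\alpha\}e^{-s^2/2}\,ds$$
solves Stein's equation $tf_0-f_0'=u-\alpha$. It is nonnegative if $u$ is nondecreasing. Near each of $\pm\infty$, it is a constant multiple of $\int_0^\infty e^{-|t|s-s^2/2}\,ds$. Hence $|f_0^{(j)}(t)|\le C_j(1+|t|)^{-j-1}$ for all $j$. Put
$$f(w,v,x)=\chi(v/n^{0.7})\{1-\chi(x/n^{0.3})\}\,v^{-1/2}f_0(w/\sqrt v).$$
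This function is smooth on $\mathbb R^3$ and vanishes for $v\le n^{0.7}$. For $v>0$,
$$|\partial_w^a\partial_v^b\partial_x^cf|\le C_{a,b,c}\,v^{-(1+a)/2-b}\,n^{-0.3c}.\tag{9}$$

We use Jackson's theorem [23]. It states that a function on $[-1,1]^3$ whose derivatives up to order $J$ are bounded by $A$ is uniformly within $C_JA\,d^{-J}$ of a polynomial of degree at most $d$ in each variable. By (9), the rescaled function $f((B-1)\,\cdot)$ has $A\le Cn^{0.6J}$.

Taking $J=20$, we obtain $q$ with $|q-f|\le Cn^{-2}$ on $[-(B-1),B-1]^3$. If $f\ge0$, we add the approximation error to $q$ to make it nonnegative there. Since $|f|\le Cn^{-0.35}$, we have $|q|\le1$ for large $n$.

(a) Replacing $q$ by $f$ changes the sum by $O(Bn^{-2})$. After this replacement, both the sum and the main term vanish unless $V\ge n^{0.7}$ and $X\le2n^{0.3}+1$. Assume these two inequalities, and evaluate $f$ and $\partial_wf$ below at $(W,V,X)$.

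If $X_b=0$, Taylor's formula and (9) give
$$\tilde D_b\,f(W-D_b,V-D_b^2,X-X_b)=D_bf-D_b^2\,\partial_wf+O(|D_b|^3V^{-3/2}).$$
If $X_b=1$, the same relation holds with error $O(V^{-1/2})$, since every term is of that order. Summing over $b$ and using $\sum_b|D_b|^3\le V$ gives
$$Wf-V\partial_wf+O\{(1+X)V^{-1/2}\}.$$
The error is $O(n^{-0.05})$. By Stein's equation, $Wf-V\partial_wf$ is the asserted main term.

(b) Expand $q((B-1)\,\cdot)$ in products of Chebyshev polynomials. Each coefficient is at most $8$ in absolute value, and the absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. So the absolute monomial coefficients of $q((B-1)\,\cdot)$ sum to at most $8(d+1)^3\,3^{3d}\le C^d$.

Consider one monomial, of degree $j\le3d$, evaluated at the average of $\xi_1,\dots,\xi_{B-1}$. It is an average, over index sequences $(b_1,\dots,b_j)$, of products of coordinates of $\xi_{b_1},\dots,\xi_{b_j}$. In each sequence, relabel the distinct indices as $1,2,\dots$ in order of appearance. This preserves the expectation and produces a function of $\xi_1,\dots,\xi_{3d}$ bounded by one. Summing these functions with the monomial coefficients defines $\Psi$. ∎

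## References

[1] Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83.

[2] Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

[3] Ditzhaus, M., Yu, M. and Xu, J. (2023). Studentized permutation method for comparing two restricted mean survival times with small sample from randomized trials. *Stat. Med.* 42.

[4] Dobler, D. and Musta, E. (2023). A two-sample comparison of mean survival times of uncured sub-populations, Parts I and II. arXiv:2307.03082.

[5] Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

[6] Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124.

[7] Heinze, G., Gnant, M. and Schemper, M. (2003). Exact log-rank tests for unequal follow-up. *Biometrics* 59.

[8] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

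[9] Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5.

[10] Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36.

[11] Jennrich, R. I. (1984). Some exact tests for comparing survival curves in the presence of unequal right censoring. *Biometrika* 71.

[12] Lai, T. L. and Wang, J. Q. (1993). Edgeworth expansions for symmetric statistics with applications to bootstrap methods. *Statist. Sinica* 3.

[13] *Leave-one-out testing by betting.* Preprint, arXiv:2612.40567.

[14] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

[15] Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

[16] Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

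[17] McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

[18] Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32.

[19] Neuhaus, G. (1993). Conditional rank tests for the two-sample problem under random censorship. *Ann. Statist.* 21.

[20] Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. COLT.*

[21] Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.

[22] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2.

[23] Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable.* Pergamon.

[24] Voráček, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. arXiv:2505.22422.

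[25] Wellner, J. A. (1982). Asymptotic optimality of the product limit estimator. *Ann. Statist.* 10.

[26] Zhu, Y. and Duchi, J. C. (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
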